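\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\SetKwInput{KwInput}{Input}
\newcommand\abovethreshold{\mathsf{AboveThreshold}}
\newcommand\Exp{\mathrm{Exp}}
\newcommand\E{\mathbb{E}}

\title{A Simple Proof of Small-Loss Bounds for\\ Private Online Prediction from Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Li and Ye recently showed that a differentially private learner can predict from experts with regret $\tilde{O}(\sqrt{L^\star})$ against an oblivious adversary, where $L^\star$ is the total loss of the best expert. We give a short proof of this theorem that treats pure and approximate privacy together. Our learner draws an expert from exponential weights and follows it until its noisy loss passes an exponentially distributed threshold. The same random threshold makes the switching time private and makes the total weight shrink, in distribution, at least as much as multiplication by a uniform number in $[0,1]$. The regret bound then follows from linearity of expectation and Markov's inequality. We recover the bounds of Li and Ye in full, without prior knowledge of $L^\star$, and remove a factor of $1+\ln(1+L^\star)$ from their additive terms.
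\end{abstract}

\section{Introduction}

In online prediction from experts (OPE), a learner follows one of $N$ experts in each of $T$ rounds and learns the losses of all the experts after making its choice. Its regret is the amount by which its total loss exceeds $L^\star$, the smallest total loss of any single expert. When the losses are derived from personal data, one also asks that the sequence of choices satisfy differential privacy (DP)~\citep{dwork2006calibrating}.

Against an oblivious adversary, private learners can attain the worst-case rate $\tilde{O}(\sqrt{T})$~\citep{asi2023private,asi2024private}, and their regret can be poly-logarithmic when $L^\star=0$~\citep{asi2023near}. \citet{li2026private} connected these two regimes by proving a regret bound of $\tilde{O}(\sqrt{L^\star})$, the private counterpart of the classical small-loss bound.

Their proof has several layers. The learner waits for an $\abovethreshold$ test to fire and then tosses a data-dependent coin to decide whether to resample its expert. One argument shows that a cap on the number of resamplings is rarely reached. A second, using an auxiliary algorithm and a backward induction, compares the learner's distribution in every round with that of the multiplicative weights method, whose regret bound is then invoked. Finally, an outer layer of $\abovethreshold$ tests estimates $L^\star$. We show that the coin, the round-by-round comparison, and the outer tests can all be dispensed with.

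\subsection{Our contribution}
\label{sec:results}

We prove the following two theorems with one algorithm and one analysis. The algorithm is given $N$, $T$, and the privacy parameters, but not $L^\star$. We assume $N,T\ge2$ to exclude trivial cases. All hidden constants are absolute.

\begin{theorem}
\label{thm:pure}
For every $0<\varepsilon\le1$, there is an $\varepsilon$-differentially private OPE algorithm whose expected regret against any oblivious adversary is
\begin{equation*}
O\left(\left(\sqrt{\log N\log T}+\log N\right)\sqrt{\frac{L^\star}{\varepsilon}}+\iota_1\right),
\end{equation*}
where $\iota_1=(\log^2N+\log N\log T)/\varepsilon$.
\end{theorem}

\begin{theorem}
\label{thm:approx}
For every $0<\varepsilon\le1$ and $0<\delta\le1/2$, there is an $(\varepsilon,\delta)$-differentially private OPE algorithm whose expected regret against any oblivious adversary is
\begin{equation*}
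O\left(\sqrt{\frac{L^\star\log N\log T}{\varepsilon}}+\log N\cdot\min\left(\frac{(L^\star\log(1/\delta))^{1/3}}{\varepsilon^{2/3}},\sqrt{\frac{L^\star}{\varepsilon}}\right)+\iota_2\right),
\end{equation*}
where $\iota_2=\bigl(\log^{3/2}N\sqrt{\log\min(1/\delta,N)}+\log N\log T\bigr)/\varepsilon$.
\end{theorem}

\paragraph{Comparison with previous results.}
These statements imply Theorems~1.1 and~1.2 of~\citep{li2026private}, in which $\iota_1$ and $\iota_2$ carry an extra factor of $1+\ln(1+L^\star)$. Our main contribution is the proof, which is shorter for three reasons.
\begin{itemize}
\item \emph{The threshold noise replaces the coin.} We let the threshold of $\abovethreshold$ be exponentially distributed, with rate equal to the learning rate, and resample every time the test fires. There is no separate coin whose privacy must be analyzed.
\item \emph{Loss is counted per draw.} Each draw costs the learner about one exponential variable, and Lemma~\ref{lem:phase} shows that it advances the potential by a matching amount. We never need the learner's distribution in a given round, or any non-private regret bound. This one lemma supplies what Lemmas~3.3 and~3.4 of~\citep{li2026private} and the comparison in their Lemma~3.5 were needed for.
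\item \emph{We double the number of draws.} The learner restarts with twice the budget whenever its budget of draws runs out. This event is determined by the switching times, which are already private, so no estimate of $L^\star$ is needed.
\end{itemize}
The only results we use without proof are the basic and advanced composition theorems.

\subsection{Related work}

Without privacy, multiplicative weights attains regret $O(\sqrt{L^\star\log N}+\log N)$~\citep{littlestone1994weighted,freund1997decision}. The shrinking dartboard algorithm of~\citet{geulen2010regret} implements it with few switches by retaining an expert with a probability that decays exponentially in that expert's loss. Our exponential threshold is a way of realizing their rule. Restarting when a switching budget is exhausted was used by~\citet{altschuler2018online} to obtain high-probability guarantees.

In the private setting, \citet{asi2023private} gave a private shrinking dartboard, and~\citet{asi2024private} a general transformation of lazy algorithms. The scheme of drawing an expert with the exponential mechanism and monitoring its loss with $\abovethreshold$ comes from~\citet{asi2023near}, as does the idea of counting the draws through the decrease of the total weight. Our Lemma~\ref{lem:phase} is a form of their counting argument that loses no constant factor, which is why it can also bound the regret. The closest work is that of~\citet{li2026private}, to whom we owe the idea of delaying the dartboard's switches by $O(\log T/\varepsilon)$ units of loss. That $\abovethreshold$ stays private under one-sided exponential noise was shown by~\citet{ding2023free} and~\citet{durfee2023unbounded}. More recently, \citet{asi2026few} obtained regret $\tilde{O}(\sqrt{T}+1/\varepsilon)$ under pure DP, using random thresholds and a soft-minimum potential in a different, recursive algorithm. That bound has a better dependence on $\varepsilon$ but scales with $T$ in place of $L^\star$.

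\section{Preliminaries}

An oblivious adversary fixes loss functions $\ell_1,\dots,\ell_T:[N]\to[0,1]$ before play begins. In round $t$ the learner outputs $i_t\in[N]$ and then sees $\ell_t$. For an interval $I$ of rounds, write $L_I(i)=\sum_{t\in I}\ell_t(i)$. Fix an expert $i^\star$ minimizing $L_{[1,T]}$, and let $L^\star=L_{[1,T]}(i^\star)$. The regret is $\sum_{t=1}^T\ell_t(i_t)-L^\star$. We write $\Exp(\lambda)$ for the distribution with density $\lambda e^{-\lambda x}$ on $[0,\infty)$, which has mean $1/\lambda$.

\begin{definition}[Differential Privacy~\citep{dwork2006calibrating,dwork2014algorithmic}]
Two loss sequences are \emph{neighbors} if they agree in all rounds but one. An algorithm is $(\varepsilon,\delta)$-differentially private if $\Pr_S[O]\le e^\varepsilon\Pr_{S'}[O]+\delta$ for all neighbors $S,S'$ and all sets $O$ of outputs, where $\Pr_S$ denotes its output distribution on input $S$. It is $\varepsilon$-differentially private if this holds with $\delta=0$.
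\end{definition}

We need three standard tools. The first two have short proofs, which we include.

\begin{lemma}[$\abovethreshold$ with Exponential Noise~\citep{ding2023free,durfee2023unbounded}]
\label{lem:above}
Let $\xi\sim\Exp(\eta)$ and $\nu_1,\dots,\nu_n\sim\Exp(\lambda)$ be independent, and let $\tau\in\mathbb{R}$. For $q\in\mathbb{R}^n$, let $\theta(q)$ be the first $t$ with $q_t+\nu_t>\tau+\xi$, or $\infty$ if there is none. If $\lVert q-q'\rVert_\infty\le1$, then for every $t\in[n]\cup\{\infty\}$,
\begin{equation*}
\Pr[\theta(q)=t]\le e^{\eta+2\lambda}\Pr[\theta(q')=t].
\end{equation*}
\end{lemma}
\begin{proof}
Add $1$ to $\xi$ and, if $t<\infty$, add $2$ to $\nu_t$. This translation maps the event $\{\theta(q)=t\}$ into $\{\theta(q')=t\}$ and multiplies the joint density by at least $e^{-\eta-2\lambda}$.
\end{proof}

\begin{lemma}[Exponential Mechanism~\citep{mcsherry2007mechanism}]
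\label{lem:exp}
For a fixed interval $I$, drawing $i\in[N]$ with probability proportional to $e^{-\eta L_I(i)}$ is $2\eta$-differentially private.
\end{lemma}
\begin{proof}
Passing to a neighbor changes each weight, and hence their sum, by a factor in $[e^{-\eta},e^{\eta}]$.
\end{proof}

\begin{lemma}[Basic and Advanced Composition~\citep{dwork2010boosting,dwork2014algorithmic}]
\label{lem:comp}
Suppose an algorithm accesses its input only through at most $K$ adaptively chosen $\varepsilon_0$-differentially private mechanisms, where $\varepsilon_0\le1$. Then it is $K\varepsilon_0$-differentially private. For every $\delta\in(0,1)$, it is also $(\sqrt{2K\ln(1/\delta)}\,\varepsilon_0+2K\varepsilon_0^2,\ \delta)$-differentially private.
\end{lemma}

\section{Algorithm and analysis}

Algorithm~\ref{alg:main} divides time into \emph{epochs}, and divides epoch $j$ into $K_j$ \emph{phases}. In each phase it draws one expert, using the losses seen so far in the epoch, and follows that expert until an $\abovethreshold$ test fires.

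Let $0<\varepsilon\le1$ and $0\le\delta\le1/2$. We set
\begin{equation}
\label{eq:param}
\tau=\frac{10\ln T}{\varepsilon},\qquad K_j=2^j,\qquad g_j=\min\left(K_j,\sqrt{K_j\ln(1/\delta)}\right),\qquad \frac1{\eta_j}=\frac{K_j\tau}{\ln N}+\frac{10g_j}{\varepsilon},
\end{equation}
where $g_j=K_j$ if $\delta=0$. Note that $\tau\ge1$ and $g_j\ge1$. An epoch will have expected regret about $K_j\tau+\ln N/\eta_j$. The first term of $1/\eta_j$ balances these two quantities, and the second pays for the privacy of $K_j$ draws.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\KwInput{privacy parameter $\varepsilon$ and the parameters $\tau$, $K_j$, $\eta_j$ of~\eqref{eq:param}}
$t\gets0$\;
\For{epoch $j=1,2,\dots$}{
  $b_j\gets t+1$\;
  \For{phase $k=1,\dots,K_j$}{
    $s\gets t+1$\;
    Draw $i\in[N]$ with probability proportional to $e^{-\eta_jL_{[b_j,s)}(i)}$\;
    Draw $\xi\sim\Exp(\eta_j)$\;
    \Repeat{$L_{[s,t]}(i)+\nu_t>\tau+\xi$}{
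      $t\gets t+1$\;
      Output $i_t=i$, observe $\ell_t$, and draw $\nu_t\sim\Exp(\varepsilon/5)$\;
    }
  }
}
\caption{Exponential weights with exponential thresholds (halted after round $T$)}
\label{alg:main}
\end{algorithm}

\subsection{Privacy analysis}

A single loss function enters the test of one phase and the later draws of one epoch. We account for these two uses in turn.

\begin{lemma}
\label{lem:privacy}
Algorithm~\ref{alg:main} is $(\varepsilon,\delta)$-differentially private.
\end{lemma}
\begin{proof}
The output is determined by the transcript that lists, for each phase, its expert and the round in which its test fires ($\infty$ if it has not fired by round $T$). Let $S,S'$ differ only in round $r$, and let $H$ be the transcript up to and including the phase that contains $r$.

Fix a value $h$ of $H$. It determines the epoch containing $r$, whose parameters we denote by $K,g,\eta$. The probability of $H=h$ is a product with two factors for each phase: the probability of drawing the recorded expert, and the probability that the test then fires at the recorded time. Only the very last factor involves $\ell_r$, and the partial sums in that test differ by at most $1$ between $S$ and $S'$. Since $\eta\le\varepsilon/10$, Lemma~\ref{lem:above} with $\lambda=\varepsilon/5$ gives
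\begin{equation*}
\Pr\nolimits_S[H=h]\le e^{\varepsilon/2}\Pr\nolimits_{S'}[H=h].
\end{equation*}

Now condition on $H=h$ and regard the loss functions other than $\ell_r$ as constants. The rest of the run uses fresh randomness and accesses $\ell_r$ only through the remaining draws of the same epoch. There are at most $K$ of these, and by Lemma~\ref{lem:exp} each is differentially private with parameter $2\eta\le\varepsilon/(5g)$. By Lemma~\ref{lem:comp}, the rest of the run is $(\varepsilon/2,\delta)$-differentially private. Indeed, if $g=K$, basic composition gives $\varepsilon/5$. Otherwise $g^2=K\ln(1/\delta)$, and advanced composition gives at most $\sqrt2\,\varepsilon/5+2\varepsilon^2/(25\ln2)\le\varepsilon/2$.

Therefore, for every set $O$ of transcripts,
\begin{equation*}
\Pr\nolimits_S[O]\le\sum_h\Pr\nolimits_S[H=h]\left(e^{\varepsilon/2}\Pr\nolimits_{S'}[O\mid H=h]+\delta\right)\le e^\varepsilon\Pr\nolimits_{S'}[O]+\delta.\qedhere
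\end{equation*}
\end{proof}

\subsection{Regret analysis}

We begin with two simplifications. First, $\Pr[\nu_t>\tau]=T^{-2}$, so with probability at least $1-1/T$ all of $\nu_1,\dots,\nu_T$ lie in $[0,\tau]$. The complementary event contributes at most $1$ to the expected regret. The $\nu_t$ can be drawn in advance, independently of all other randomness, so from now on we \emph{fix} arbitrary values $\nu_1,\dots,\nu_T\in[0,\tau]$.

Second, for the analysis only, we let the algorithm run forever, with $\ell_t\equiv1$ and $\nu_t=0$ for $t>T$. The added rounds contribute nothing to the regret against $i^\star$, and they ensure that every phase and every epoch is completed.

A phase that occupies the rounds $[s,s')$, with expert $i$ and threshold noise $\xi$, now satisfies
\begin{equation}
\label{eq:sandwich}
\xi<L_{[s,s')}(i)\le\xi+\tau+1.
\end{equation}
The left inequality holds because the test fired in round $s'-1$ and $\nu_{s'-1}\le\tau$. The right one is trivial for a phase of one round. For a longer phase, it holds because the test did not fire in round $s'-2$ and $\nu_{s'-2}\ge0$.

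Fix an epoch $j$, write $\eta=\eta_j$ and $K=K_j$, and define the total weight
\begin{equation*}
\Phi_t=\sum_{a\in[N]}e^{-\eta L_{[b_j,t)}(a)}\qquad\text{for all }t\ge b_j.
\end{equation*}
This sequence starts at $N$, is nonincreasing, and tends to $0$. The following lemma is the heart of the proof. It says that the fraction of the weight surviving a phase is stochastically dominated by a uniform variable on $[0,1]$.

\begin{lemma}
\label{lem:phase}
Let $[s,s')$ be the $k$-th phase of epoch $j$, and let $\rho_k=\Phi_{s'}/\Phi_s$. Conditioned on the history before this phase,
\begin{equation*}
\Pr[\rho_k\ge x]\le1-x\qquad\text{for all }x\in(0,1].
\end{equation*}
In particular, under the same conditioning, $\E[\rho_k]\le1/2$ and $\E[\ln(1/\rho_k)]\ge1$.
\end{lemma}
\begin{proof}
Let $t\ge s$ be the last index with $\Phi_t\ge x\Phi_s$. Because the losses are fixed in advance, $t$ is determined before the phase draws $i$ and $\xi$. If $\rho_k\ge x$, then $s'\le t$, and~\eqref{eq:sandwich} gives $\xi<L_{[s,t)}(i)$. Hence
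\begin{equation*}
\Pr[\rho_k<x]\ge\Pr\left[\xi\ge L_{[s,t)}(i)\right]=\sum_{a\in[N]}\frac{e^{-\eta L_{[b_j,s)}(a)}}{\Phi_s}\cdot e^{-\eta L_{[s,t)}(a)}=\frac{\Phi_t}{\Phi_s}\ge x.
\end{equation*}
Integrating the tails yields $\E[\rho_k]\le\int_0^1(1-x)\,dx=1/2$ and $\E[\ln(1/\rho_k)]\ge\int_0^\infty e^{-y}\,dy=1$.
\end{proof}

The bound on $\E[\ln(1/\rho_k)]$ controls the regret of an epoch, and the bound on $\E[\rho_k]$ controls the number of epochs. Let $I_j=[b_j,b_{j+1})$ be the rounds of epoch $j$, and let $R_j=\sum_{t\in I_j}\ell_t(i_t)-L_{I_j}(i^\star)$. Note that $\lvert R_j\rvert\le T$, and that $R_j=0$ if $b_j>T$.

\begin{lemma}
\label{lem:epoch}
Conditioned on the history before epoch $j$,
\begin{equation*}
\E[R_j]\le K_j(\tau+1)+\frac{\ln N}{\eta_j}\qquad\text{and}\qquad\Pr[b_{j+1}\le T]\le Ne^{\eta_jL^\star}2^{-K_j}.
\end{equation*}
\end{lemma}
\begin{proof}
The weight of $i^\star$ is at most the total weight, so
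\begin{equation}
\label{eq:product}
e^{-\eta L_{I_j}(i^\star)}\le\Phi_{b_{j+1}}=N\rho_1\cdots\rho_K.
\end{equation}
Taking logarithms and applying Lemma~\ref{lem:phase} gives $\E[L_{I_j}(i^\star)]\ge(K-\ln N)/\eta$. By~\eqref{eq:sandwich}, the learner's expected loss over the $K$ phases is at most $K(1/\eta+\tau+1)$. Subtracting proves the first claim.

If $b_{j+1}\le T$, the left side of~\eqref{eq:product} is at least $e^{-\eta L^\star}$. Applying Lemma~\ref{lem:phase} to one phase at a time shows that the right side has expectation at most $N2^{-K}$. Markov's inequality proves the second claim.
\end{proof}

It remains to sum over the epochs and substitute the parameters.

\begin{proof}[Proof of Theorems~\ref{thm:pure} and~\ref{thm:approx}]
Privacy is Lemma~\ref{lem:privacy}. By~\eqref{eq:param}, we have $K_j(\tau+1)\le2\ln N/\eta_j$, so Lemma~\ref{lem:epoch} bounds the expected regret by
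\begin{equation}
\label{eq:sum}
\sum_{j\ge1}\E[R_j]\le3\ln N\sum_{j\ge1}\frac{\Pr[b_j\le T]}{\eta_j}.
\end{equation}
Also by~\eqref{eq:param}, the quantity $1/\eta_j$ grows by a factor between $\sqrt2$ and $2$ from each epoch to the next. Let $m$ be the largest index such that
\begin{equation}
\label{eq:m}
K_m<4(\ln N+\eta_mL^\star).
\end{equation}
It exists because $K_1=2<4\ln N$, while $K_j\to\infty$ and $\eta_j$ decreases. Summing a geometric series gives $\sum_{j\le m+1}1/\eta_j\le7/\eta_m$. For $j>m$, Lemma~\ref{lem:epoch} gives $\Pr[b_{j+1}\le T]\le e^{K_j/4}2^{-K_j}\le e^{-K_j/3}$, and we have $1/\eta_{j+1}\le2^{j+1-m}/\eta_m\le K_j/\eta_m$. Thus~\eqref{eq:sum} is at most
\begin{equation}
\label{eq:final}
\frac{3\ln N}{\eta_m}\Bigl(7+\sum_{j>m}K_je^{-K_j/3}\Bigr)=O\left(\frac{\ln N}{\eta_m}\right)=O\left(K_m\tau+\ln N\cdot\frac{g_m}{\varepsilon}\right).
\end{equation}
By~\eqref{eq:m}, at least one of the following cases holds.

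\emph{Case 1: $K_m\le8\ln N$.} Then $K_m\tau\le80\ln N\ln T/\varepsilon$ and $g_m\le8\ln N$. If $\delta>0$, we also have $g_m\le\sqrt{8\ln N\ln(1/\delta)}$. So~\eqref{eq:final} is $O(\iota_1)$, and it is $O(\iota_2)$ when $\delta>0$.

\emph{Case 2: $K_m/\eta_m\le8L^\star$.} The two terms of $1/\eta_m$ give $K_m^2\tau\le8L^\star\ln N$ and $K_mg_m\le\varepsilon L^\star$. Moreover, $g_m^2\le K_mg_m$ and, if $\delta>0$, $g_m^3\le K_mg_m\ln(1/\delta)$. Therefore
\begin{equation*}
K_m\tau\le\sqrt{\frac{80L^\star\ln N\ln T}{\varepsilon}},\qquad
\frac{g_m}{\varepsilon}\le\sqrt{\frac{L^\star}{\varepsilon}},\qquad
\frac{g_m}{\varepsilon}\le\frac{(L^\star\ln(1/\delta))^{1/3}}{\varepsilon^{2/3}}\quad(\text{if }\delta>0).
\end{equation*}
Substituting into~\eqref{eq:final} gives the terms of the two theorems that depend on $L^\star$.

Finally, the additive $1$ incurred by fixing the $\nu_t$ is $O(\log N\log T/\varepsilon)$.
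\end{proof}

\section{Discussion and future work}

We have derived the private small-loss bounds from one calculation: an expert drawn from exponential weights in round $s$ keeps its loss on $[s,t)$ below an independent $\Exp(\eta)$ threshold with probability exactly $\Phi_t/\Phi_s$. This requires that later losses not depend on the expert drawn. Some such assumption is necessary, since~\citet{li2026private} also prove an $\tilde\Omega(\sqrt T)$ lower bound against adaptive adversaries when $L^\star=0$. That is a separate result, which we have not revisited.

Our argument locates the term $\sqrt{L^\star\log N\log T/\varepsilon}$ precisely: it comes from the gap of $\tau+1$ between the two sides of~\eqref{eq:sandwich}, which is paid once per phase. We do not know whether this term can be reduced to the non-private $\sqrt{L^\star\log N}$. In view of~\citep{asi2026few}, it is also natural to ask whether regret $\tilde O(\sqrt{L^\star}+1/\varepsilon)$ is attainable.

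\end{document}
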